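# A short proof of the complexity bound for a feasible direction method in image registration

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Grapiglia, Yuan and Zhang analyzed a backtracking method for minimizing a function over an open set. Assuming a Lipschitz continuous gradient, a compact level set, and scaling matrices with eigenvalues in a fixed positive interval, they showed that $\mathcal{O}(\epsilon^{-2})$ iterations suffice to reach a point that is $\epsilon$-critical or within $\epsilon$ of the boundary. We give a short, self-contained proof of this theorem, with the same hypotheses and the same constant. The proof selects one trial step by its predicted decrease and checks that this step is acceptable. It needs no lower bound on the stepsizes, no case analysis and no separate argument for the termination of the line-search. Under the same hypotheses, it also yields their global convergence theorem and a sharper constant.

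**Keywords** Image registration · Armijo line-search · Feasible direction method · Worst-case complexity

## 1 Introduction

In image registration, one image is deformed until it matches another [7]. A meaningful deformation should not fold the image, so its Jacobian determinant is often required to be positive. After discretization, this requirement becomes a finite system of strict inequalities, and the problem takes the form

$$\min_{u\in X} J(u), \tag{1}$$

with $J:\mathbb{R}^n\to\mathbb{R}$ differentiable and $X\subset\mathbb{R}^n$ open. Neither $J$ nor $X$ needs to be convex.

A practical way to treat (1) is to halve a Gauss-Newton step until it is feasible and passes the test of Armijo [1]. Chen, Grapiglia, Yuan and Zhang [5] studied a general method of this kind, which includes their two-step Gauss-Newton scheme. Their main theorem [5, Theorem 1] bounds the number of iterations needed to come near the boundary of $X$ or to make the gradient small.

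For $X=\mathbb{R}^n$, such bounds are well known for the gradient method [8] and for gradient-related directions [3]. The usual route is to bound the accepted stepsize from below, convert this into a decrease of the objective, and add up the decreases (see, for example, [2, 4, 8]). The proof in [5] follows this route, with an extra case for infeasible trial points.

In this paper, we remove the first two stages and estimate the decrease directly. Among the trial steps, we pick the one whose predicted decrease exceeds a fixed target by a factor of at most two. This step is short enough to be acceptable, and the step actually taken predicts at least as much. The ingredients are classical: the quadratic upper bound and the telescoping sum are those in Nesterov [8, Chapter 1], and the observation that halving loses at most a factor of two goes back to [1]. The use of the distance to the infeasible set is taken from [5]. Our contribution is the shorter way of combining them.

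Section 2 contains the method and the complete proofs. Section 3 compares the argument with the closest earlier ones, and Section 4 concludes.

## 2 Optimization method

### 2.1 Feasible direction algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm and $g_k=\nabla J(u_k)$. We restate the method of [5].

---

**Algorithm A** (Feasible Direction Method)

**Step 0** Fix $u_0\in X$ and $\eta\in(0,1)$, and let $k:=0$.

**Step 1** Pick a symmetric positive-definite matrix $B_k$ and put $d_k=-B_kg_k$.

**Step 2** Test the *trial steps* $s=d_k,\ d_k/2,\ d_k/4,\ldots$ in this order. Let $s_k=t_kd_k$ be the first one for which

$$u_k+s\in X \quad\text{and}\quad J(u_k+s)\le J(u_k)+\eta\, g_k^Ts. \tag{2}$$

**Step 3** Take as $u_{k+1}$ any point of $X$ with $J(u_{k+1})\le J(u_k+s_k)$. Increase $k$ by one and return to Step 1.

---

Since $g_k^Ts_k\le 0$, the values $J(u_k)$ never increase.

### 2.2 Convergence analysis

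We work under the hypotheses of [5]:

**A1** $J$ is differentiable on $\mathbb{R}^n$, and $\nabla J$ is Lipschitz continuous there with constant $L>0$.

**A2** The level set $\{u\in\mathbb{R}^n \mid J(u)\le J(u_0)\}$ is compact.

**A3** The eigenvalues of all the matrices $B_k$ lie in an interval $[c_0,c_1]$ with $c_0>0$.

From A1 we get the usual quadratic bound

$$J(u+s)-J(u)-\nabla J(u)^Ts=\int_0^1\big(\nabla J(u+\tau s)-\nabla J(u)\big)^Ts\,\mathrm{d}\tau\le \frac L2\|s\|^2. \tag{3}$$

Let $\Gamma(u)=\inf_{w\notin X}\|u-w\|$, with $\Gamma\equiv+\infty$ if $X=\mathbb{R}^n$. Given $\epsilon>0$, we want to count the indices $k$ for which

$$\Gamma(u_k)>\epsilon\quad\text{and}\quad\|g_k\|>\epsilon. \tag{4}$$

Put

$$\theta=\frac{c_0}{c_1},\qquad \sigma=\min\left\{c_0,\ \frac{\theta}{2},\ \frac{(1-\eta)\theta^2}{L}\right\}. \tag{5}$$

The analysis rests on one lemma, whose proof uses the three entries of this minimum once each, in order.

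**Lemma 1** *Assume A1 and A3, and let $u_k\in X$ satisfy (4). Then Step 2 terminates, and*

$$J(u_k)-J(u_{k+1})>\eta\sigma\epsilon^2 .$$

*Proof* For a trial step $s=td_k$, call $p(s)=-g_k^Ts$ its *predicted decrease*. By A3, $p(s)\ge tc_0\|g_k\|^2$ and $\|s\|\le tc_1\|g_k\|$. As $\|g_k\|>\epsilon$, this gives

$$p(d_k)>c_0\epsilon^2\ge\sigma\epsilon^2\qquad\text{and}\qquad p(s)\ge\theta\epsilon\|s\|. \tag{6}$$

Along the trial steps, $p$ starts above $\sigma\epsilon^2$ and is halved each time. Hence we can fix a trial step $s$ with

$$\sigma\epsilon^2<p(s)\le 2\sigma\epsilon^2. \tag{7}$$

By (6) and (7), $\|s\|\le 2\sigma\epsilon/\theta$, and so (5) gives

$$\|s\|\le\epsilon\qquad\text{and}\qquad \frac L2\|s\|\le(1-\eta)\theta\epsilon .$$

The first inequality and $\Gamma(u_k)>\epsilon$ show that $u_k+s\in X$. The second, together with (3) and (6), shows that

$$J(u_k+s)-J(u_k)\le -p(s)+(1-\eta)\theta\epsilon\|s\|\le-\eta\,p(s).$$

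Thus $s$ satisfies (2), and Step 2 stops at $s$ or at a longer trial step. Therefore

$$J(u_k)-J(u_{k+1})\ge\eta\,p(s_k)\ge\eta\,p(s)>\eta\sigma\epsilon^2. \qquad\square$$

*Remark 1* The lemma also shows that Algorithm A is well-defined under A1 and A3. Indeed, $\Gamma(u_k)>0$ because $X$ is open, so (4) holds for some $\epsilon>0$ whenever $g_k\neq0$. If $g_k=0$, the first trial step is zero and satisfies (2).

The complexity bound follows by summation. The last assertion below is Theorem 1 of [5].

**Theorem 1** *Assume A1–A3, let $\{u_k\}$ be generated by Algorithm A, and let $\epsilon>0$. Then $J$ has a finite lower bound $J_{low}$ on $\mathbb{R}^n$. For any such bound, the number of indices $k$ satisfying (4) is at most $(J(u_0)-J_{low})/(\kappa_c\epsilon^2)$, where*

$$\kappa_c=\min\left\{\eta c_0,\ \frac{\eta(1-\eta)c_0^2}{Lc_1^2},\ \frac{\eta c_0}{2c_1}\right\}.$$

*In particular, if (4) holds for $k=0,\ldots,T-1$, then*

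$$T\le\left(\frac{J(u_0)-J_{low}}{\kappa_c}\right)\epsilon^{-2}.$$

*Proof* The continuous function $J$ attains a minimum on the compact set in A2, and this is its minimum on $\mathbb{R}^n$. Note that $\kappa_c=\eta\sigma$. Suppose that $m$ of the indices $0,\ldots,N-1$ satisfy (4). Since no iteration increases $J$, Lemma 1 gives

$$m\,\kappa_c\epsilon^2\le\sum_{k=0}^{N-1}\big(J(u_k)-J(u_{k+1})\big)\le J(u_0)-J_{low}.$$

This holds for every $N$. $\square$

The global convergence result [5, Theorem 2] needs no further estimate.

**Theorem 2** *Assume A1–A3, and let $\{u_k\}$ be generated by Algorithm A. Then $\{u_k\}$ has an accumulation point, and each accumulation point lies on the boundary of $X$ or is a critical point of $J$ in $X$.*

*Proof* The iterates stay in the compact set of A2, so accumulation points exist, and they belong to the closure of $X$. Suppose that one of them, $\bar u$, lies in $X$ and has $\nabla J(\bar u)\ne0$. Choose $\epsilon>0$ smaller than both $\Gamma(\bar u)$ and $\|\nabla J(\bar u)\|$. Since $\Gamma(u)\ge\Gamma(\bar u)-\|u-\bar u\|$ and $\nabla J$ is continuous, every iterate close enough to $\bar u$ satisfies (4). Then (4) holds for infinitely many $k$, contrary to Theorem 1. $\square$

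### 2.3 A sharper constant

The value of $\theta$ matters only in the second inequality of (6). A classical angle estimate, which is a weak form of the Kantorovich inequality [6], allows a larger value.

**Corollary 1** *Under A1–A3, Theorem 1 remains true with $\kappa_c$ replaced by*

$$\kappa_*=\eta\min\left\{c_0,\ \frac{(1-\eta)c_0}{Lc_1},\ \frac12\sqrt{\frac{c_0}{c_1}}\right\}\ge\kappa_c .$$

*Proof* By A3, $B_k^2\preceq c_1B_k$ and $c_0I\preceq B_k$. Hence $\|d_k\|^2\le c_1p(d_k)$ and $c_0\|g_k\|^2\le p(d_k)$. Multiplying these inequalities and taking square roots, we find

$$p(d_k)\ge\sqrt{c_0/c_1}\,\|g_k\|\,\|d_k\|.$$

By homogeneity, the same holds with any trial step in place of $d_k$. So (6) is valid when $\theta=\sqrt{c_0/c_1}$ is used in (5). The remaining steps are unchanged, and now $\eta\sigma=\kappa_*$. Finally, $\kappa_*\ge\kappa_c$ because $c_0\le c_1$. $\square$

## 3 Comparison with earlier proofs

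The only earlier proof of the bound for Algorithm A that we know is the one in [5]. It first proves termination of the line-search by a limit argument [5, Lemma 1]. It then distinguishes three cases: the full step is accepted, the last rejected point is feasible, or that point is infeasible. The outcome [5, Lemma 2] is

$$t_k\ge\min\left\{1,\ \frac{1-\eta}{L}\,\frac{-g_k^Td_k}{\|d_k\|^2},\ \frac{\Gamma(u_k)}{2\|d_k\|}\right\}. \tag{8}$$

Finally, (8) is inserted in the Armijo inequality, and the three resulting terms are estimated one by one [5, (39)–(42)]. Our Lemma 1 replaces all three stages.

The most economical related arguments that we know use a threshold below which every stepsize is acceptable (see, for example, [4, Section 4.2]). The closest in scope is the analysis of Boumal, Absil and Cartis [2, Lemma 7 and Theorems 3 and 8], which allows a restriction on the length of the step. There, however, the admissible radius is used to cap the first trial step, whereas Algorithm A never computes $\Gamma(u_k)$.

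The threshold argument can be adapted to Algorithm A. It also gives termination, and it merges two of the three cases, so our saving over it is smaller than over [5]. It still separates $t_k=1$ from $t_k<1$, arrives at a three-term bound like (8), and converts that bound into a decrease term by term. The choice (7) makes these steps unnecessary.

In the unconstrained case the conversion is immediate, because $t_k$ is bounded below by a constant. The next example shows that this fails on an open set.

*Example 1* Let $n=1$, $J(u)=u^2/2$, $B_k=1$ and $\epsilon=1$. For $M>2$, take $X=(M-2,+\infty)$ and $u_0=M$. Then A1–A3 hold with $L=c_0=c_1=1$, and $u_0$ satisfies (4). Since $d_0=-M$, feasibility forces $t_0<2/M$. Hence (4) implies no positive lower bound on $t_k$ that depends only on $\epsilon,\eta,L,c_0,c_1$.

The predicted decrease does have such a bound, namely $p(s_k)>\sigma\epsilon^2$. This is why the proof becomes shorter when trial steps are measured by $p$ instead of $t$.

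## 4 Conclusion

Under assumptions A1–A3, we have derived the complexity and convergence theorems of [5] from a single lemma, with no loss in the constant. The lemma examines one trial step, chosen by its predicted decrease, and never asks why other steps were rejected. Combined with a classical angle estimate, the same proof replaces the ratio $c_0/c_1$ in the constant by its square root.
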